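\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,nohead,left=3cm,body={15cm,21cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{On the target space in the Johnson-Lindenstrauss lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The dimension $\eps^{-2}\log N$ in the $\ell_1$ version of the Johnson-Lindenstrauss lemma is shown to be optimal for $\eps\ge N^{-0.49}$, even for nonlinear maps which depend on the point set. The same lower bound holds for every $\ell_p$ with $1\le p<\infty$; it was known for $p=2$. For a general norm the known lower bound is smaller by a factor of $\log(1/\eps)$. We show that on separated subsets of the sphere this smaller bound is attained: a single normed space accommodates all of them in fewer dimensions than Euclidean space does. Finally, no norm gives such a saving for random maps, linear or not, which must preserve each Euclidean distance with high probability.
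\end{abstract}

\section{Introduction}

Johnson and Lindenstrauss~\cite{JL} proved that the dimension of a finite Euclidean set can be made logarithmic in its size.

\begin{theorem}\label{thm:JL}
For $\eps\in(0,1)$, every set of $N\ge2$ points in $\ell_2^n$ admits a linear embedding with distortion $1+\eps$ into $\ell_2^d$, where $d\le C\eps^{-2}\log N$.
\end{theorem}

The target does not have to be Euclidean. The fast transforms of Ailon and Chazelle~\cite{AC} and Matou\v{s}ek~\cite{Mat} also embed into $\ell_1^d$, and so does the variant of Wolff~\cite{Wolff}, which needs fewer random bits. Chiclana and Iwen~\cite{CI} treat $\ell_p^d$ for $1\le p\le2$. These constructions differ in time and randomness, but all of them use a dimension of order $\eps^{-2}\log N$. In this paper we ask whether that dimension is necessary, and whether the answer depends on the target norm.

For a Euclidean target the answer is known. Alon~\cite{Alon} proved optimality up to a factor of $\log(1/\eps)$, and Larsen and Nelson~\cite{LN} removed this factor. The lower bound of Alon and Klartag~\cite{AK} and the upper bound of Jain~\cite{Jain} give the order
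\begin{equation}\label{eq:Lambda}
 \Lambda=\min\big\{n,\ N,\ \eps^{-2}\log(2+\eps^2N)\big\}
\end{equation}
for all values of the parameters. For an arbitrary fixed norm, Chiclana and Iwen~\cite[Theorem~1.2]{CI} obtained a lower bound of order
\begin{equation}\label{eq:CI}
 \frac{\log(\eps^2N)}{\eps^2\log(1/\eps)}.
\end{equation}
To our knowledge this was also the best bound for $\ell_1^d$. When $\eps$ is a negative power of $N$, it misses the entire factor $\log N$.

Let us recall where the gap comes from. Recording the distances between $N$ unit vectors with accuracy $\eps$ takes about $\eps^{-2}\log N$ bits per point~\cite{KOR,LN,AK}. A point in a $d$-dimensional ball, known with accuracy $\eps$, holds about $d\log(1/\eps)$ bits. Comparing the two gives~\eqref{eq:CI}. In $\ell_2^d$ the matrix of squared distances has rank at most $d+2$, and this linear structure shows that only $O(d)$ of the bits are useful. In $\ell_1^d$ a distance matrix can have full rank already for $d=1$.

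Our first result is the lower bound $c_p\Lambda$ for $\ell_p^d$, for every $1\le p<\infty$. In place of a rank bound for one distance matrix, we prove that the \emph{difference} of the matrices of two nearby configurations is close to a matrix of small rank. Here ``nearby'' refers to a constant independent of $\eps$, which is why nothing is lost.

One might now expect the denominator in~\eqref{eq:CI} to be only a defect of its proof. Our second result shows otherwise. We construct one norm, depending only on $N$ and $\eps$, which attains~\eqref{eq:CI} on all separated subsets of the sphere. These are the sets on which our lower bound for $\ell_p$ is proved, so Euclidean space is not the best target for them. Our third result concerns the distributional problem, which is the one studied in~\cite{Wolff}. There the usual dimension is optimal for all norms and all maps.

One question remains open: we do not decide whether a fixed norm can improve on $\ell_2$ for \emph{all} $N$-point sets. Our construction uses both the separation of the points and the curvature of the sphere.

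\section{Notation}

Throughout, $N\ge2$, $n\ge1$ and $\eps\in(0,1)$, and $\Lambda$ is given by~\eqref{eq:Lambda}. Hilbert norms are denoted by $|\cdot|$, and $\norm{A}_{\max}$ is the largest absolute value of an entry of a matrix $A$. Logarithms are natural. The letters $c,C$ denote positive constants, which are universal unless a dependence is indicated.

A set $X\subset\ell_2^n$ \emph{embeds with distortion $1+\eps$} into a normed space $Z$ if some map $f\colon X\to Z$, not necessarily linear, satisfies
\[
 |x-y|\le\norm{f(x)-f(y)}\le(1+\eps)|x-y|\qquad(x,y\in X).
\]
By a \emph{spherical code} we mean a finite set of unit vectors with mutual distances at least $1/2$.

We shall use the following known facts.
\begin{itemize}
\item \emph{The volume bound.} A $\rho$-separated subset of a ball of radius $R$ in a $d$-dimensional normed space has at most $(1+2R/\rho)^d$ points. Hence every subset of the ball has a $\rho$-net of at most that size.

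\item \emph{Gaussian measure of slabs.} Let $g$ be a standard Gaussian vector and let $K=\{x\colon|\ip{x}{\beta_j}|\le t\text{ for }j\le L\}$, where $|\beta_j|\le1$. \v{S}id\'ak's inequality~\cite{Sidak} and the symmetry of $K$ give, for every vector $x$,
\begin{equation}\label{eq:sidak}
 \Pr(g\in x+K)\ge e^{-|x|^2/2}\,\Pr(g\in K)\ge e^{-|x|^2/2}\big(1-e^{-t^2/2}\big)^L.
\end{equation}

\item \emph{The theorem of Alon and Klartag}~\cite[Theorem~1.2]{AK}. Let $a_i,b_j$ ($i,j\le L$) lie in the unit ball of a Hilbert space and let $\eta>0$. Then the matrix $(\ip{a_i}{b_j})$ is within $\eta$, in $\norm{\cdot}_{\max}$, of a matrix of rank at most $C\eta^{-2}\log(2+\eta^2L)$. (For $\eta\ge1$ take the zero matrix.)

\item \emph{Talagrand's theorem}~\cite{Tal}. Every $d$-dimensional subspace of $L_1$ is $(1+\eps)$-isomorphic to a subspace of $\ell_1^M$, where $M\le C\eps^{-2}d\log(2d)$.
\end{itemize}

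\section{The results}

\begin{theorem}[the $\ell_p$ case]\label{thm:lp}
Let $1\le p<\infty$.
\begin{enumerate}
\item[(a)] Let $Z$ be $\ell_p^d$ or, if $p\le4$, any $d$-dimensional subspace of $L_p$. If every spherical code in $\ell_2^n$ with at most $N$ points embeds into $Z$ with distortion $1+\eps$, then $d\ge c_p\Lambda$.
\item[(b)] Let $n\ge N$ and $\eps\ge N^{-1/10}$. There is one spherical code in $\ell_2^n$ with at most $N$ points such that every subspace of $L_1$ into which it embeds with distortion $1+\eps$ has dimension at least $c\eps^{-2}\log N$.
\end{enumerate}
\end{theorem}

In particular, if $\eps\ge N^{-0.49}$ and $n\ge\eps^{-2}\log N$, then the embeddings into $\ell_1$ from~\cite{AC,Mat,Wolff} have optimal dimension up to a constant factor. By part~(b), in its range nothing is gained by choosing a subspace of $L_1$ after seeing the points. Since $L_p$ contains Euclidean spaces isometrically, Jain's theorem shows that the bound for subspaces in part~(a) is attained for all values of the parameters.

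\begin{theorem}[the best norm for spherical codes]\label{thm:best}
For all $N$ and $\eps$ there is a normed space $Z$ with
\[
 \dim Z\le C\,\frac{\log N}{\eps^2\log(2/\eps)}
\]
into which every spherical code with at most $N$ points embeds with distortion $1+\eps$. Conversely, a normed space which has this property for the codes in $\ell_2^n$ has dimension at least $c\Lambda/\log(2/\eps)$.
\end{theorem}

The two bounds match when $n\ge N$ and $\eps\ge N^{-0.49}$. For example, if $\eps=N^{-1/3}$, then the best norm needs dimension of order $\eps^{-2}$, while $\ell_1$ and $\ell_2$ need order $\eps^{-2}\log N$. The new assertion is the upper bound. The converse is essentially~\eqref{eq:CI}, and we include its short proof because we need it for spherical codes. We make no claim about the time needed to evaluate the norm of $Z$.

\begin{theorem}[random maps into an arbitrary norm]\label{thm:random}
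There is a universal $\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $0<\delta\le\eps^7$. Let $Z$ be any $d$-dimensional normed space and $f\colon\ell_2^n\to Z$ a jointly measurable random map such that
\[
 \forall_{x,y\in\ell_2^n}\quad
 \Pr\big((1-\eps)|x-y|\le\norm{f(x)-f(y)}\le(1+\eps)|x-y|\big)\ge1-\delta.
\]
Then $d\ge\min\{n/2,\ c\eps^{-2}\log(1/\delta)\}$.
\end{theorem}

For linear maps into $\ell_2^d$ this bound is due to Jayram and Woodruff~\cite{JW} and to Kane, Meka and Nelson~\cite{KMN}.

\section{Proofs}

The proof of Theorem~\ref{thm:lp} has four steps.
\begin{enumerate}
\item We construct many spherical codes whose distance matrices differ by a large multiple of $\eps$.
\item We bound the size of a separated family of matrices of small approximate rank.
\item We write $\norm{z-z'}_p^p$ as a kernel of rank $O(d)$ plus an inner product of uniformly continuous functions of $z$ and $z'$.
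\item We classify embeddings by a net of constant mesh, and apply steps 2 and 3 within each class.
\end{enumerate}
The last two subsections contain the construction for Theorem~\ref{thm:best} and the proof of Theorem~\ref{thm:random}. They are independent of these steps.

\subsection{A family of spherical codes}\label{sec:codes}

We use a variant of the sparse vectors of Larsen and Nelson~\cite{LN}. Fix integers $k\ge4$ and $q\ge16$, and put
\[
 h=\lceil8\log q\rceil,\qquad m=kq,\qquad L=kq^2.
\]
By Hoeffding's inequality, a vector of $h^{-1/2}\{-1,1\}^h$ has inner product greater than $1/2$ with at most a fraction $e^{-h/8}\le1/q$ of these vectors. A greedy choice therefore gives a set $\mathcal C$ of $q$ unit vectors in $\R^h$ with mutual inner products at most $1/2$.

Regard $\R^{kh}$ as $k$ blocks of length $h$. Let $W$ consist of the $m$ vectors which have an element of $\mathcal C$ in one block and vanish elsewhere. A word in $\mathcal C^k$ differs in fewer than $k/4$ blocks from at most $2^kq^{k/4}\le q^{k/2}$ words. Hence there is $\mathcal Y\subset\mathcal C^k$ with $\#\mathcal Y\ge q^{k/2}$ whose elements differ pairwise in at least $k/4$ blocks.

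For $\yy=(y_1,\ldots,y_L)\in\mathcal Y^L$ put $x_j=y_j/\sqrt k$ and
\[
 X(\yy)=W\cup\{x_1,\ldots,x_L\}.
\]
Distinct points $x_i,x_j$ are at distance at least $1/2$, and all other distances are at least $1$. Thus $X(\yy)$ is a spherical code with at most $2kq^2$ points, in dimension at most $9k\log q$. Define the $m\times L$ matrix
\[
 B(\yy)=\big(\sqrt k\,|w-x_j|^p\big)_{w\in W,\ j\le L}.
\]

\begin{lemma}\label{lem:sep}
If $\yy\ne\yy'$, then $\frac14\le\norm{B(\yy)-B(\yy')}_{\max}\le2p\,3^{p/2}$.
\end{lemma}
\begin{proof}
The entries of $B(\yy)$ are $\varphi(\ip{w}{y_j})$, where $\ip{w}{y_j}\in[-1,1]$ and
\[
 \varphi(a)=\sqrt k\,(2-2a/\sqrt k)^{p/2}.
\]
On $[-1,1]$ we have $\frac12\le|\varphi'|\le p3^{p/2}$, which gives the upper bound. For the lower bound choose $j$ and a block in which $y_j$ and $y'_j$ differ, and let $w\in W$ agree with $y_j$ in that block. Then $\ip{w}{y_j}=1$ and $\ip{w}{y'_j}\le1/2$.
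\end{proof}

\subsection{Counting matrices of small approximate rank}

The next lemma combines the volume argument of~\cite{LN} with Gaussian counting in the manner of~\cite{AK}. It assumes no bound on the factors of the approximating matrices.

\begin{lemma}\label{lem:count}
For every $b\ge1$ there is $c_0=c_0(b)\in(0,1)$ such that the following holds. Let $\mathcal A$ be a family of $m\times L$ matrices with entries in $[-b,b]$ which is $\frac14$-separated in $\norm{\cdot}_{\max}$. If each member is within $\frac1{16}$ of a matrix of rank at most $c_0k\log q$, then $\#\mathcal A\le q^{kL/4}$.
\end{lemma}
\begin{proof}
Let $r=\lfloor c_0k\log q\rfloor$. If $r=0$, then $\#\mathcal A\le1$. Otherwise $c_0k\le r\le L$.

Let $G$ be an $m\times r$ matrix with independent standard Gaussian entries. Say that $G$ \emph{captures} $A$ if $\norm{A-GV}_{\max}\le3/32$ for some $r\times L$ matrix $V$. The matrices $GV$ chosen for different members of $\mathcal A$ are $\frac1{16}$-separated. They have norm at most $2b$ and lie in a space of dimension at most $rL$. So $G$ always captures at most $(1+64b)^{rL}$ members.

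Now fix $A\in\mathcal A$ and an approximating matrix $A'$ of rank at most $r$. By John's theorem, the column space of $A'$ has a Euclidean norm lying between $\norm{\cdot}_\infty$ and $\sqrt r\norm{\cdot}_\infty$. Since $\norm{A'}_{\max}\le2b$, we can write
\[
 A'_{ij}=2b\sqrt r\,\ip{\alpha_i}{\beta_j},\qquad
 \alpha_i,\beta_j\in\R^r,\quad|\alpha_i|,|\beta_j|\le1.
\]
Put $t^2=2\log(2L/r)$ and $\lambda=64bt\sqrt r$, and let $K$ be as in~\eqref{eq:sidak}. Suppose that the $i$th row of $G$ lies in $\lambda\alpha_i+K$ for every $i$. Then the matrix $V$ with columns $\beta_j/(32t)$ satisfies $\norm{GV-A'}_{\max}\le1/32$, so $G$ captures $A$. By~\eqref{eq:sidak} this has probability at least $\exp(-m(\lambda^2/2+r))$.

Computing the expected number of captured members, we get
\[
 \log\#\mathcal A\le C_b\,r\big(L+m\log(2L/r)\big).
\]
Here $m\log(2L/r)\le kq\log(2q^2/c_0)\le L(1+\log(1/c_0))$. Therefore
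\[
 \log\#\mathcal A\le C_b\,c_0\big(2+\log(1/c_0)\big)\,kL\log q,
\]
and it remains to take $c_0$ small.
\end{proof}

\subsection{The kernel $|s-t|^p$}

Put $\nu=\lceil p/2\rceil-1$. The following representation is a form of the classical fact that $\pm|s-t|^p$ is conditionally positive definite; see Schoenberg~\cite{Sch} for $p\le2$ and Micchelli~\cite{Mic} in general. We give a proof because we need the continuity estimate.

\begin{lemma}\label{lem:kernel}
There are a real Hilbert space $H$, a map $\psi\colon\R\to H$ with $\psi(0)=0$, a number $\gamma\ne0$ and real functions $\alpha_l,\beta_l$, all depending only on $p$, such that
\begin{equation}\label{eq:kernel}
 |s-t|^p=\gamma\ip{\psi(s)}{\psi(t)}+\sum_{l=0}^{\nu}\big(s^l\alpha_l(t)+\beta_l(s)t^l\big).
\end{equation}
Moreover, for every $\eta>0$,
\begin{equation}\label{eq:cont}
 |\psi(s)-\psi(t)|^2\le\eta|s|^p+C_{p,\eta}|s-t|^p\qquad(s,t\in\R).
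\end{equation}
\end{lemma}
\begin{proof}
If $p$ is an even integer, take $\psi(s)=s^{p/2}$ and use the binomial formula. Otherwise $2\nu<p<2\nu+2$. Let $H$ be the complex space $L_2((0,\infty),\xi^{-1-p}d\xi)$ with the real part of its inner product, and put
\[
 \psi(s)(\xi)=e^{is\xi}-\sum_{l=0}^{\nu}\frac{(is\xi)^l}{l!}.
\]
This function is bounded by $C_p\min\{|s\xi|^{\nu+1},|s\xi|^\nu\}$, so $\psi$ is a continuous map into $H$. A change of variables gives
\begin{equation}\label{eq:cos}
 \int_0^\infty\Big(\cos(u\xi)-\sum_{l=0}^{\nu}\frac{(-1)^l(u\xi)^{2l}}{(2l)!}\Big)\frac{d\xi}{\xi^{1+p}}=\gamma^{-1}|u|^p.
\end{equation}
The constant is finite, and it is nonzero because the integrand has constant sign.

Let $\mu,\mu'$ be finitely supported signed measures which annihilate the polynomials of degree at most $\nu$. Then $\mu\otimes\mu'$ annihilates $(s-t)^{2l}$ for $l\le\nu$, and $\int\psi(s)(\xi)\,d\mu(s)=\int e^{is\xi}\,d\mu(s)$. By~\eqref{eq:cos}, $\mu\otimes\mu'$ therefore annihilates
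\[
 R(s,t)=|s-t|^p-\gamma\ip{\psi(s)}{\psi(t)}.
\]
Let $P_0,\ldots,P_\nu$ be the Lagrange polynomials for the nodes $0,\ldots,\nu$. Taking $\mu=\delta_s-\sum_iP_i(s)\delta_i$ and $\mu'=\delta_t-\sum_jP_j(t)\delta_j$, we obtain
\[
 R(s,t)=\sum_iP_i(s)R(i,t)+\sum_jP_j(t)\Big(R(s,j)-\sum_iP_i(s)R(i,j)\Big).
\]
This proves~\eqref{eq:kernel}.

For every $p$, both sides of~\eqref{eq:cont} are positively homogeneous of degree $p$. On the compact set $\max\{|s|,|t|\}=1$ the continuous function $|\psi(s)-\psi(t)|^2-\eta|s|^p$ is bounded, and it is negative near the diagonal. This proves~\eqref{eq:cont}.
\end{proof}

For $z\in\ell_p^M$ put $\Psi(z)=(\psi(z_i))_{i\le M}\in H^M$. Summing~\eqref{eq:cont} over the coordinates gives
\begin{equation}\label{eq:Psi}
 |\Psi(z)|\le C_p,\quad|\Psi(z)-\Psi(z')|\le\omega(\rho)
 \qquad\text{if }\norm{z}_p,\norm{z'}_p\le4,\ \norm{z-z'}_p\le2\rho.
\end{equation}
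Here $\omega>0$ depends only on $p$, and $\omega(\rho)\to0$ as $\rho\to0$.

\subsection{The lower bounds for point sets}

We show that a space of small dimension accommodates very few of our codes.

\begin{prop}\label{prop:few}
Let $Z$ be a $d$-dimensional subspace of $\ell_p^M$, where $M=d$ or $p\le4$. Assume that $4^p\eps\sqrt k\le1/64$ and $d\le c_pk\log q$, with $c_p$ sufficiently small. Then $X(\yy)$ embeds into $Z$ with distortion $1+\eps$ for at most a fraction $q^{-kL/8}$ of all $\yy\in\mathcal Y^L$.
\end{prop}
\begin{proof}
For each $\yy$ which admits an embedding, fix one, $f$, and translate it so that its image lies in the ball of radius $4$. The matrix
\[
 \tilde B(\yy)=\big(\sqrt k\,\norm{f(w)-f(x_j)}^p\big)_{w,j}
\]
satisfies
\begin{equation}\label{eq:tilde}
 \big\|\tilde B(\yy)-B(\yy)\big\|_{\max}\le\sqrt k\,2^p\big((1+\eps)^p-1\big)\le4^p\eps\sqrt k\le\tfrac1{64}.
\end{equation}
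Let $\rho\in(0,1)$ be a constant to be chosen, and fix a $\rho$-net of that ball with at most $(9/\rho)^d$ points. Classify the sequences $\yy$ by the net points nearest to $f(w)$ ($w\in W$) and to $f(x_j)$ ($j\le L$). There are at most $(9/\rho)^{2dL}$ classes.

Let $\yy,\yy'$ belong to the same class. Write $U_w=\Psi(f(w))$ and $V_j=\Psi(f(x_j))$, and let $U'_w,V'_j$ be the corresponding vectors for $\yy'$. Apply~\eqref{eq:kernel} in each coordinate. For $l\le\nu$, the vectors $(z_i^l)_{i\le M}$ with $z\in Z$ span a space of dimension at most $d$. Indeed, either $M=d$, or $p\le4$ and then $l\le1$. Consequently $\tilde B(\yy)-\tilde B(\yy')$ is the sum of a matrix of rank at most $4(\nu+1)d$ and the matrix
\[
 S_{wj}=\gamma\sqrt k\,\big(\ip{U_w-U'_w}{V_j}+\ip{U'_w}{V_j-V'_j}\big)
       =\theta\sqrt k\,\ip{a_w}{b_j},
\]
where $\theta=2|\gamma|C_p\,\omega(\rho)$ and
\[
 a_w=\frac{\operatorname{sgn}\gamma}{\sqrt2}\Big(\frac{U_w-U'_w}{\omega(\rho)},\frac{U'_w}{C_p}\Big),\qquad
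 b_j=\frac1{\sqrt2}\Big(\frac{V_j}{C_p},\frac{V_j-V'_j}{\omega(\rho)}\Big).
\]
By~\eqref{eq:Psi} these vectors have length at most $1$. The theorem of Alon and Klartag, with $\eta=(32\theta\sqrt k)^{-1}$, shows that $S$ is within $1/32$ of a matrix of rank at most
\[
 C\theta^2k\log(2+q^2\theta^{-2})\le C'\theta^2\log(2+\theta^{-2})\,k\log q.
\]
Let $c_0$ be given by Lemma~\ref{lem:count} for $b=2p3^{p/2}$. Choose $\rho$, depending only on $p$, so that the last bound is at most $\frac12c_0k\log q$. Take $c_p$ so small that $4(\nu+1)c_p\le c_0/2$.

In view of~\eqref{eq:tilde}, the matrix $B(\yy)-B(\yy')$ is now within $1/16$ of a matrix of rank at most $c_0k\log q$. Fix $\yy'$ and let $\yy$ run over its class. Lemmas~\ref{lem:sep} and~\ref{lem:count} show that the class has at most $q^{kL/4}$ members. After decreasing $c_p$ if necessary, the total number of sequences admitting an embedding is at most
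\[
 (9/\rho)^{2dL}q^{kL/4}\le q^{3kL/8}.
\]
Since $\#\mathcal Y^L\ge q^{kL/2}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\eps_p>0$ be a small constant, and suppose first that $\eps\ge\eps_p$. The greedy choice from Section~\ref{sec:codes} gives at least $\min\{N,e^{n/8}\}$ unit vectors in $\R^n$ with mutual distances in $[1,2]$, of which we keep at most $N$. By the volume bound, every normed space into which they embed with distortion $2$ has dimension at least $c\min\{n,\log N\}$. This proves both parts in this case. If $N<2048$ or $n<144$, the bound $d\ge1$ suffices.

In the remaining case put $t=(320\cdot4^p\eps)^{-2}\ge4$ and
\begin{equation}\label{eq:kq}
 k=\Big\lfloor\min\Big\{t,\frac N{512},\frac n{36}\Big\}\Big\rfloor,\qquad
 q=\Big\lfloor\min\Big\{\sqrt{\frac N{2k}},\ e^{n/(9k)}\Big\}\Big\rfloor.
\end{equation}
Then $k\ge4$ and $q\ge16$. Also $2kq^2\le N$ and $9k\log q\le n$, so the codes $X(\yy)$ lie in $\ell_2^n$ and have at most $N$ points. Moreover,
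\begin{equation}\label{eq:size}
 k\log q\ge c\min\{k\log(2+N/k),\,n\}\ge c_p\Lambda.
\end{equation}
For the second inequality, note that either $k=\lfloor t\rfloor$, or $k\ge c\min\{n,N\}$. By the choice of $t$, Proposition~\ref{prop:few} applies with $5\eps$ in place of $\eps$.

Approximation by simple functions shows that a finite-dimensional subspace of $L_p$ is $(1+\eps)$-isomorphic to a subspace of some $\ell_p^M$. Part~(a) thus follows from the proposition and~\eqref{eq:size}.

In part~(b) we have $p=1$, and $N\ge\eps^{-10}$ is as large as we wish. Hence $k=\lfloor t\rfloor$, $q=\lfloor\sqrt{N/(2k)}\rfloor$ and $L\ge N/8$. Let $d=\lfloor ck\log q\rfloor$ with $c$ small; we may assume $1\le d\le\eps^{-2}\log N$.

Given a $d$-dimensional subspace of $L_1$, move it into $\ell_1^M$ by Talagrand's theorem. Then round the coordinates of an Auerbach basis to multiples of $\eps/(dM)$. The rounding changes each vector of the subspace by at most $\eps$ times its norm. So a set which embeds into the original subspace with distortion $1+\eps$ embeds into the new one with distortion $1+5\eps$. The number of possible new subspaces is at most
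\[
 (3dM/\eps)^{dM}\le\exp\big(CN^{0.6}\log^4N\big)<q^{kL/8}.
\]
By Proposition~\ref{prop:few} and the union bound, some $X(\yy)$ embeds into none of them. Every subspace of smaller dimension lies in one of dimension $d$, so~\eqref{eq:size} finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:best}]
The initial cases in the preceding proof apply to every norm. Otherwise take $p=1$ and choose $k,q$ by~\eqref{eq:kq}. Inequality~\eqref{eq:tilde} is valid in any normed space. Form the classes as before, now with $\rho=1/(32\sqrt k)$. Within one class,
\[
 \norm{B(\yy)-B(\yy')}_{\max}\le4\rho\sqrt k+\tfrac1{32}<\tfrac14,
\]
so each class has one member. Thus $q^{kL/2}\le(288\sqrt k)^{2dL}$, and the claim follows from~\eqref{eq:size} and $k\le\eps^{-2}$.
\end{proof}

\subsection{A norm with prescribed values}

We shall give each unit vector a label with two parts: a rough position $\sigma$, and a string $s$ from which distances can be read accurately. The string will be stored with about $\log(1/\eps)$ bits in each real coordinate. The difficulty is that the function which reads it must be a norm. The next proposition provides one. As is usual for embeddings into general normed spaces (compare~\cite{JLS}), it is built from one norming functional for each pair.

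\begin{prop}\label{prop:norm}
Let $0<\tau\le\tau_0$, where $\tau_0$ is a small universal constant. Let $\Sigma$ be a finite set of unit vectors in $\R^h$ and $\mathcal S$ a finite set. Consider a graph on $\Sigma\times\mathcal S$ in which every edge $e=\{(\sigma,s),(\sigma',s')\}$ has a length $\ell_e$ and satisfies
\begin{equation}\label{eq:edge}
 |\sigma-\sigma'|\ge\tfrac14,\qquad
 (1-\tau)|\sigma-\sigma'|\le\ell_e\le(1+\tau)|\sigma-\sigma'|.
\end{equation}
Then there are a norm on a space of dimension at most
\[
 h+C\Big(1+\log\#\Sigma+\frac{\log\#\mathcal S}{\log(1/\tau)}\Big)
\]
and a map $F$ from $\Sigma\times\mathcal S$ into this space such that $\norm{F(u)-F(u')}=\ell_e$ for every edge $e=\{u,u'\}$.
\end{prop}
\begin{proof}
Choose unit vectors $g_s\in\R^r$ ($s\in\mathcal S$) with
\begin{equation}\label{eq:gs}
 \ip{g_s}{g_{s'}}\le1-\sqrt\tau\quad(s\ne s'),\qquad
 r\le2+C\,\frac{\log\#\mathcal S}{\log(1/\tau)}.
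\end{equation}
They are obtained by lifting a maximal $\sqrt2\,\tau^{1/4}$-separated subset of the unit ball of $\R^{r-1}$ to a hemisphere.

Next choose linear isometries $R_\sigma\colon\R^r\to\R^M$ ($\sigma\in\Sigma$) with
\begin{equation}\label{eq:R}
 \norm{R_\sigma^{T}R_{\sigma'}}_{\rm op}\le\tfrac1{64}\quad(\sigma\ne\sigma'),\qquad
 M\le C(r+\log\#\Sigma).
\end{equation}
Independent uniformly random isometries will do. Indeed, by concentration on the sphere and a union bound over two $\frac14$-nets, a given pair violates~\eqref{eq:R} with probability at most $2\cdot9^{2r}e^{-cM}$. Define
\[
 F(\sigma,s)=(\sigma,R_\sigma g_s)\in\R^h\oplus\R^M.
\]

Fix an edge $e=\{u,u'\}$, where $u=(\sigma,s)$ and $u'=(\sigma',s')$. Put $\rho=|\sigma-\sigma'|$ and $v=(\sigma-\sigma')/\rho$. By~\eqref{eq:R} there is a vector $a=R_\sigma\xi+R_{\sigma'}\xi'$, with $|\xi|,|\xi'|\le2$, such that $R_\sigma^Ta=g_s$ and $R_{\sigma'}^Ta=-g_{s'}$. The function $\chi(\zeta,t)=\ip{a}{R_\zeta g_t}$ then satisfies
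\begin{equation}\label{eq:chi}
 \chi(\sigma,t)=\ip{g_s}{g_t},\qquad
 \chi(\sigma',t)=-\ip{g_{s'}}{g_t},\qquad
 |\chi(\zeta,t)|\le\tfrac1{16}\quad(\zeta\ne\sigma,\sigma').
\end{equation}
With $\kappa=2^{-14}$, define the linear functional
\[
 \phi_e(x,z)=(1-\kappa)\ip vx+\frac{\kappa\rho}2\ip az.
\]
Clearly $\phi_e(F(u)-F(u'))=\rho$.

Let $\{(\zeta,t),(\zeta',t')\}$ be any other edge. Write $\rho'=|\zeta-\zeta'|$ and
\[
 \Delta=\big|\phi_e\big(F(\zeta,t)-F(\zeta',t')\big)\big|.
\]
We claim that
\begin{equation}\label{eq:margin}
 \Delta\le\big(1-\kappa\sqrt\tau/6\big)\rho'.
\end{equation}
Recall that $\rho,\rho'\in[\frac14,2]$. There are three cases.

\emph{The sets $\{\zeta,\zeta'\}$ and $\{\sigma,\sigma'\}$ are disjoint.} By~\eqref{eq:chi},
\[
 \Delta\le(1-\kappa)\rho'+\kappa/8\le(1-\kappa/2)\rho'.
\]

\emph{They are equal.} We may assume $\zeta=\sigma$ and $\zeta'=\sigma'$. Since $(t,t')\ne(s,s')$, we get from~\eqref{eq:gs} that
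\[
 \Delta=(1-\kappa)\rho+\frac{\kappa\rho}2\big(\ip{g_s}{g_t}+\ip{g_{s'}}{g_{t'}}\big)
 \le\big(1-\kappa\sqrt\tau/2\big)\rho'.
\]

\emph{They have exactly one common point.} Now~\eqref{eq:chi} gives
\[
 \Delta\le(1-\kappa)|\ip v{\zeta-\zeta'}|+\tfrac58\kappa\rho.
\]
If $\rho'\ge\frac34\rho$, this is at most $(1-\kappa/6)\rho'$. Otherwise the two chords are sides of a triangle whose third side has length at least $\rho-\rho'\ge1/16$. The vertices lie on the unit sphere, so the circumradius is at most $1$. By the law of sines, the angle between the chords has sine at least $1/32$. Therefore
\[
 \Delta\le(1-2^{-11})\rho'+5\kappa\rho'\le(1-\kappa)\rho'.
\]
This proves~\eqref{eq:margin}.

If $\sqrt{\tau_0}\le\kappa/12$, then $\Delta\le(1-2\tau)\rho'$. Put $\tilde\phi_e=(\ell_e/\rho)\phi_e$. This functional takes the value $\ell_e$ on $F(u)-F(u')$. On any other edge its absolute value is at most $(1+\tau)(1-2\tau)\rho'\le(1-\tau)\rho'$, which does not exceed the length of that edge. Every edge has length at least $1/8$, while the image of $F$ has Euclidean diameter less than $3$. Hence
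\[
 \norm{z}=\max\Big\{\max_e|\tilde\phi_e(z)|,\ |z|/24\Big\}
\]
is the required norm.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:best}]
By Theorem~\ref{thm:JL} we may assume that $\eps$ is small. Put
\[
 \tau=\sqrt\eps,\qquad h=\lceil C\eps^{-1}\log N\rceil,\qquad D=\lceil C\eps^{-2}\log N\rceil.
\]
Let $\Sigma$ be a $\tau/40$-net of the unit sphere of $\R^h$ with at most $(120/\tau)^h$ points, and let $\mathcal S=\{-1,1\}^D$. If $s,s'\in\mathcal S$ differ in $j$ coordinates, put
\[
 \ell(s,s')=2\sin\frac{\pi j}{2D}.
\]
Join $(\sigma,s)$ and $(\sigma',s')$ by an edge of length $\ell(s,s')$ whenever~\eqref{eq:edge} holds for this length. Proposition~\ref{prop:norm} gives a space $Z$, depending only on $N$ and $\eps$, of dimension at most
\[
 C\Big(h\log(2/\eps)+\frac D{\log(2/\eps)}\Big)\le C'\,\frac{\log N}{\eps^2\log(2/\eps)}.
\]

Let $X$ be a spherical code with at most $N$ points. By Theorem~\ref{thm:JL} there is a linear map $A$ into $\R^h$ with distortion $1+\tau/40$ on $X\cup\{0\}$. Choose $\sigma(x)\in\Sigma$ within $\tau/20$ of $Ax$. Then
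\[
 \big||\sigma(x)-\sigma(y)|-|x-y|\big|\le3\tau/20\qquad(x,y\in X).
\]
For the second part of the label we use random hyperplanes, as in~\cite{Cha}. Let $s(x)$ consist of the signs of the inner products of $x$ with $D$ independent standard Gaussian vectors. If the angle between $x$ and $y$ is $\vartheta$, then each sign differs with probability $\vartheta/\pi$, and $|x-y|=2\sin(\vartheta/2)$. By Hoeffding's inequality and the union bound, with positive probability
\[
 \big|\ell(s(x),s(y))-|x-y|\big|\le\eps/10\qquad(x,y\in X).
\]
Fix such an outcome. For $x\ne y$ we have $|\sigma(x)-\sigma(y)|\ge1/4$, and this number differs from $\ell(s(x),s(y))$ by at most $\tau/4$. So the labels of $x$ and $y$ form an edge. The map $f(x)=F(\sigma(x),s(x))$ thus satisfies
\[
 (1-\eps/5)|x-y|\le\norm{f(x)-f(y)}\le(1+\eps/5)|x-y|,
\]
and $f/(1-\eps/5)$ has distortion $1+\eps$.
\end{proof}

\subsection{Random maps}

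We first obtain a linear map by smoothing and differentiating, in the spirit of Bourgain's discretization argument~\cite{Bou}. We then change the length of the input inside the kernel of this map, an idea related to the Euclidean lower bound in~\cite{KMN}.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We may assume $2d\le n$ and, by restricting $f$, that $n=2d$. Put
\[
 R=8\sqrt n/\eps,\qquad R_1=nR/\eps,\qquad\delta_1=40\delta R_1.
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
 \log(\eps/\delta_1)\le C(1+\eps^2d).
\end{equation}
Indeed, $\delta_1/\eps=320\,\delta n^{3/2}\eps^{-3}\le C\delta^{1/7}(\eps^2d)^{3/2}$. So~\eqref{eq:goal} gives $\log(1/\delta)\le C'(1+\eps^2d)$, which implies the theorem when $\eps_0$ is small. In proving~\eqref{eq:goal} we may assume $\delta_1\le\eps$.

Replace $f$ by $f-f(0)$, and then redefine $f(x)$ to be $0$ whenever $\norm{f(x)}>2|x|$. Now $\norm{f(x)}\le2|x|$ always, and each pair fails with probability at most $3\delta$. Let $g$ be an independent standard Gaussian vector in $\R^n$. The function $F(x)=\E_gf(x+g)$ is smooth. Its derivative $T_x$ acts on a unit vector $u$ by
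\[
 T_xu=\E_g\big[f(x+g)\ip gu\big]
 =\tfrac12\,\E_g\big[\big(f(x+g)-f(x+g')\big)\ip gu\big],
\]
where $g'=g-2\ip gu\,u$. Separating the pairs which fail from the others, we obtain for $|x|\le2R_1$
\begin{align}
 \E\big(\norm{T_xu}-1-\eps\big)_+&\le6\delta(|x|+\sqrt n)\le\delta_1,\label{eq:up}\\
 \E\norm{F(x)-f(x)}&\le2\sqrt n+3\delta(4|x|+2\sqrt n)\le3\sqrt n.\notag
\end{align}
Consequently, for $|x|\le R_1$,
\[
 \frac1R\int_0^R\E\norm{T_{x+tu}u}\,dt
 \ge\frac{\E\norm{F(x+Ru)-F(x)}}R
 \ge1-\eps-3\delta-\frac{6\sqrt n}R\ge1-2\eps.
\]
Let $x$ be uniform in the ball of radius $R_1$, independently of $f$, and put $T=T_x$. For $0\le t\le R$, the total variation distance between the laws of $x$ and $x+tu$ is at most $nR/R_1=\eps$. The integrand above is at most $2$ by~\eqref{eq:up}, so $\E\norm{Tu}\ge1-4\eps$. Together with~\eqref{eq:up} this gives $\E(1+\eps-\norm{Tu})_+\le6\eps$. Apply Markov's inequality and average over $u$. For a standard Gaussian vector $g$ independent of $T$ we get
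\begin{equation}\label{eq:two}
 \Pr\big(\norm{Tg}\ge(1-11\eps)|g|\big)\ge\frac12,\qquad
 \Pr\big(\norm{Tg}\ge(1+2\eps)|g|\big)\le\frac{\delta_1}\eps.
\end{equation}

Let $Q$ be the orthogonal projection onto a $d$-dimensional subspace of $\ker T$, chosen measurably. There is a universal $c_1>0$ such that $|Qg|^2\ge c_1|g|^2$ with probability at least $3/4$. Put $\lambda=26\eps/c_1\le1/2$ and $g^*=g-\lambda Qg$. Then $Tg^*=Tg$ and $|g^*|^2\le|g|^2-\lambda|Qg|^2$. Hence $|g^*|\le(1-13\eps)|g|$ with probability at least $3/4$, and the first inequality in~\eqref{eq:two} yields
\[
 \Pr\big(\norm{Tg^*}\ge(1+2\eps)|g^*|\big)\ge\frac14.
\]
On the other hand, the relative entropy of the law of $(T,g^*)$ with respect to the law of $(T,g)$ equals
\[
 \frac d2\big((1-\lambda)^2-1-2\log(1-\lambda)\big)\le C\eps^2d.
\]
For probability measures $P^*,P$ and an event $A$, this relative entropy controls the probabilities through $P^*(A)\log(1/P(A))\le D(P^*\|P)+\log2$. Combining this with the second inequality in~\eqref{eq:two} proves~\eqref{eq:goal}.
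\end{proof}

\end{document}
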